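\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\Limsup}{Lim\,sup}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Rigidity of Efficient Solution Maps under Value-to-Decision\\
Error Bounds in Parametric Vector Optimization}
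\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which smooth parametric vector problems $\min_C f(p,x)$, $x\in H(p)$,
satisfy the value-to-decision error bound (VDB) of Bao and Cao. Consider a
uniformly Henig efficient point with bounded level sets, linearly independent
active constraints, and a tangency condition on the feasible image. We prove
that (VDB) holds there if and only if, for all nearby parameters, the efficient
set consists locally of exactly those faces of $H(p)$ that are efficient for one
fixed linear problem. The data need only be $C^1$ and may be nonconvex. Thus,
under (VDB), perturbations of the objective cannot move the efficient set, and
the second-order Dini derivative of the solution map involves neither the
marginal map nor second derivatives of $f$. For canonically perturbed problems
we obtain an exact rank criterion under the Mangasarian--Fromovitz condition.
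For convex problems over arbitrary closed convex sets, (VDB) forces the efficient
set to be locally a union of faces. Examples delimit the results, which are then
applied to a portfolio model.
\end{abstract}

\section{Introduction}\label{sec:intro}

A feasible decision may have a nearly efficient value and still be comparatively
far from every efficient decision. Let $\Phi$ be the marginal map and $S$ the
efficient solution map of the problem $\min_C f(p,x)$, $x\in H(p)$. The
value-to-decision error bound (VDB),
\[
 \dist\bigl(x,S(p)\bigr)\ \lesssim\ \dist\bigl(f(p,x),\Phi(p)\bigr),
\]
excludes this locally and uniformly in $p$. Bao and Cao
\cite[Thms.~4.4 and 5.1]{BC} use it to compute the second-order Dini derivative
$D^2S$ from $D^2H$, $D^2\Phi$, and the second-order expansion of $f$. It takes the
place of the strict efficiency and injectivity assumed by Luc, Soleimani-Damaneh,
and Zamani \cite{LSZ}. In the two models for which (VDB) is verified in \cite{BC},
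the efficient decisions are vertices and move only because the constraints move.
We ask whether this is forced. \emph{Which smooth problems satisfy {\rm(VDB)},
and can the objective move the efficient set while it holds?}

With one objective and no parameter, (VDB) is the weak sharp minimum property.
For a differentiable convex function on a polyhedron, that property holds exactly
when the problem and its linearization at a solution have the same solutions.
This is due to Ferris and Mangasarian \cite{FM} and Burke and Ferris \cite{BF},
and it is the closest precedent for our main theorem. Marcotte and Zhu \cite{MZ}
treat variational inequalities, and Studniarski and Ward \cite{SW} treat nonconvex
scalar problems.

With several objectives, bounds of this kind were proved for linear problems by
Deng and Yang \cite{DY} and for piecewise linear problems by Zheng and Yang
\cite{ZY}. Bednarczuk \cite{Bed} applies weak sharpness to parametric stability.
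Han \cite{Han} characterizes error bounds for a merit function when the objective
is linear and the feasible set is convex. We know of no corresponding
characterization of (VDB) for smooth nonlinear vector objectives.

The scalar convex argument uses the constancy of the gradient on the solution
set. This fails on a curved frontier. Moreover, a decision that dominates $x$ may
be far from $x$. We replace that argument by a translation estimate: moving $x$
and a dominating decision along matching tangent directions preserves domination
to first order. Together with (VDB), this propagates efficiency along a face,
and a dyadic iteration removes the error.

\medskip
\noindent\textbf{We obtain three groups of results.}
\begin{enumerate}[label=(C\arabic*),nosep]
\item A \emph{characterization of} (VDB) for $C^1$, possibly nonconvex, problems
with arbitrary dependence on the parameter (Theorem~\ref{thm:main}). It yields
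second-order semi-derivability of $S$ with no second-order assumption on $f$
(Corollary~\ref{cor:D2S}).
\item Two results for \emph{degenerate constraints}: an exact rank criterion
under canonical perturbations (Theorem~\ref{thm:rank}), and a facial structure
theorem for convex problems with no constraint qualification
(Theorem~\ref{thm:convex}).
\item Examples showing where rigidity stops (Section~\ref{subsec:examples}), and
a description of (VDB) in the portfolio model of \cite{BC}
(Corollary~\ref{cor:portfolio}).
\end{enumerate}

\medskip
\noindent\textbf{Theorem A (rigidity).}
Let $H$ be given by $C^1$ inequalities and equalities, and let $I(p,x)$ index the
active inequalities. Let $\cE$ be the finite family of efficient index sets of the
problem linearized at $(\bar p,\bar x)$, defined in \eqref{eq:E}. Under the
hypotheses of Theorem~\ref{thm:main}, (VDB) holds at $(\bar p,\bar x)$ if and only
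if, for all feasible $(p,x)$ near $(\bar p,\bar x)$,
\[
 x\in S(p)\iff I(p,x)\in\cE .
\]

Section~\ref{sec:prelim} collects definitions and a basic estimate.
Section~\ref{sec:lin} studies the linearized problem, and Section~\ref{sec:main}
proves Theorem~A. Degenerate constraints are treated in Section~\ref{sec:deg},
applications in Section~\ref{sec:app}, and the remaining cases are discussed in
Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

The spaces $P$, $X=\R^m$, and $Y=\R^n$ are Euclidean, and $B(x,r)$ is an open
ball. The ordering cone $C\subset Y$ is closed, convex, pointed, and nonzero.
Throughout, $f:P\times X\to Y$ is $C^1$ and $H:P\rightrightarrows X$ has closed
graph. Set
\[
 \cF(p)=f(p,H(p)),\qquad \Phi(p)=\Min_C\cF(p),\qquad
 S(p)=\{x\in H(p):f(p,x)\in\Phi(p)\},
\]
where $\Min_CA=\{y\in A:(A-y)\cap(-C)=\{0\}\}$. Fix $(\bar p,\bar x)\in\gph S$,
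and put
\[
 \bar y=f(\bar p,\bar x),\qquad M=\nabla_xf(\bar p,\bar x),\qquad
 \Delta_0=\{x\in H(\bar p):f(\bar p,x)=\bar y\}.
\]
A statement holds \emph{near the base point} if it holds for all
$(p,x)\in\gph H$ in a neighborhood of $(\bar p,\bar x)$.

The contingent cone to $A$ at $x$ is $T(A,x)$. As in \cite{BC},
\begin{align*}
 DS(\bar p,\bar x)(p)&=\Limsup_{t\downarrow0}\frac{S(\bar p+tp)-\bar x}{t},\\
 D^2S(\bar p,\bar x,u)(p)&=\Limsup_{t\downarrow0}\frac{S(\bar p+tp)-\bar x-tu}{t^2},
\end{align*}
and likewise for $H$. First- or second-order \emph{semi-derivability} means that
the corresponding outer limit equals the inner limit.

We use separation in the following form. Let $B_C$ be the convex hull of the unit
vectors of $C$. It is compact and does not contain $0$. If $G\ni0$ is a convex cone
and $\dist(0,G+B_C)\ge\theta>0$, there is $\lambda\in Y$ with
\begin{equation}\label{eq:sep}
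 \|\lambda\|\le1/\theta,\qquad \ip\lambda y\ge0\quad(y\in G),\qquad
 \ip\lambda c\ge\|c\|\quad(c\in C).
\end{equation}
Indeed, take $\lambda=y_0/\|y_0\|^2$, where $y_0$ has least norm in the closure of
$G+B_C$. This applies to every closed convex cone $G$ with $G\cap(-C)=\{0\}$,
including $G=C$.

\subsection{Efficiency and error bounds}

The following notions are those of \cite[Defs.~2.4, 2.5, and 2.9]{BC}. Write
$\rho(p,x)=\dist(f(p,x),\Phi(p))$.

\begin{definition}[Level sets, Henig efficiency, and (VDB)]\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item $f$ has \emph{locally bounded level sets} if the sets
$\{x\in H(p):f(p,x)\in y-C\}$ are uniformly bounded for $(p,y)$ near
$(\bar p,\bar y)$.
\item $\bar y$ is \emph{uniformly Henig efficient} if some convex cone $K$ with
$C\setminus\{0\}\subset\Int K$ satisfies $(\cF(p)-y)\cap(-K)=\{0\}$ for all
$(p,y)\in\gph\Phi$ near $(\bar p,\bar y)$.
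\item (VDB) holds at $(\bar p,\bar x)$ if, for some $\kappa>0$ and neighborhoods
$V$ of $\bar p$ and $W$ of $\bar x$,
\[
 \dist\bigl(x,S(p)\cap W\bigr)\le\kappa\rho(p,x)\qquad(p\in V,\ x\in H(p)\cap W).
\]
\end{enumerate}
\end{definition}

We call properties (i) and (ii) $(H_1)$ and $(H_2)$. For $x\in H(p)$, define the
set of dominating decisions and the \emph{domination gap} by
\[
 L(p,x)=\{w\in H(p):f(p,x)-f(p,w)\in C\},\qquad
 \gamma(p,x)=\sup_{w\in L(p,x)}\|f(p,x)-f(p,w)\|.
\]
Thus $x\in S(p)$ if and only if $\gamma(p,x)=0$.

\begin{lemma}[Domination gap and value residual]\label{lem:gap}
Assume $(H_1)$ and $(H_2)$. There is $\eta\in(0,1)$ such that the following hold
near the base point.
\begin{enumerate}[label={\rm(\alph*)},nosep]
\item $L$ is uniformly bounded with closed graph, $L(\bar p,\bar x)=\Delta_0$,
and $L(p,x)\cap S(p)\ne\emptyset$. The gap $\gamma$ is attained, is upper
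semicontinuous, and tends to $0$ as $(p,x)\to(\bar p,\bar x)$.
\item For all $y'\in\cF(p)$ and $c\in C$,
\begin{equation}\label{eq:henig}
 \eta\|c\|\le\rho(p,x)+\|y'-f(p,x)+c\|.
\end{equation}
\item $\rho\le\gamma\le\rho/\eta$. In particular, for $p$ near $\bar p$, the
intersection of $S(p)$ with a fixed closed ball about $\bar x$ is closed.
\end{enumerate}
\end{lemma}

\begin{proof}
Boundedness of $L$ is $(H_1)$. Its graph is closed by continuity, and
$L(\bar p,\bar x)=\Delta_0$ by efficiency of $\bar y$. These facts give the
assertions about $\gamma$. Take $\lambda$ from \eqref{eq:sep} with $G=C$. As in
\cite[Lem.~3.8]{BC}, a minimizer of $\ip\lambda{f(p,\cdot)}$ on the compact set
$L(p,x)$ is efficient. This proves (a) and $\rho\le\gamma$.

By compactness, choose $\eta\in(0,1)$ with $B(c,\eta\|c\|)\subset K$ for all
$c\in C\setminus\{0\}$. Let $(p,y)\in\gph\Phi$ be near $(\bar p,\bar y)$. Then
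$\eta\|c\|\le\|y'-y+c\|$, since otherwise $y-y'\in K\setminus\{0\}$. Because
$\rho\le\gamma\to0$, such points $y$ suffice to compute $\rho(p,x)$. The triangle
inequality now gives \eqref{eq:henig}. Taking $y'=f(p,x)-c$ gives
$\eta\gamma\le\rho$. Hence $S(p)$ is locally the zero set in $H(p)$ of the
continuous function $\rho(p,\cdot)$.
\end{proof}

Under $(H_1)$ and $(H_2)$, (VDB) therefore implies
\begin{equation}\label{eq:weak}
 \dist(x,S(p))\le\kappa\gamma(p,x)\qquad\text{near the base point}.
\end{equation}
This distance is attained, and nearest points tend to $\bar x$ as
$(p,x)\to(\bar p,\bar x)$. Our necessity proofs use only \eqref{eq:weak}.

\subsection{Earlier results compared with the present ones}

Table~\ref{tab:prior} places Theorem~A among the results cited in the
introduction. Its sufficiency part rests on Hoffman's bound, as in the linear
theory. The main work is the necessity part.

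\begin{table}[ht]
\centering\footnotesize
\caption{Linear error bounds for solution sets.}\label{tab:prior}
\begin{tabular}{@{}lll@{}}
\toprule
Source & Problem & Result\\
\midrule
\cite{BF,FM} & scalar, convex, fixed polyhedron & equivalence with exact linearization\\
\cite{DY,ZY} & vector, (piecewise) linear & validity of weak sharpness\\
\cite{Han} & vector, linear objective, convex set & criteria for a merit function\\
\cite{BC} & vector, nonlinear, parametric & sufficient conditions for (VDB)\\
This paper & vector, $C^1$, parametric & equivalence with exact linearization\\
\bottomrule
\end{tabular}
\end{table}

\section{The linearized problem}\label{sec:lin}

\subsection{Standing setup and hypotheses}

Except in Section~\ref{subsec:convex}, the feasible map is
\begin{equation}\label{eq:H}
 H(p)=\{x:g_j(p,x)\le0\ (j\in J),\ \ g_j(p,x)=0\ (j\in J_0)\},
\end{equation}
with finitely many $C^1$ functions $g_j$. This includes
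$\{x\in\Omega:g(p,x)\in D\}$ for convex polyhedra $\Omega$ and $D$. Set
\[
 I(p,x)=\{j\in J:g_j(p,x)=0\},\qquad \bar I=I(\bar p,\bar x),\qquad
 a_j=\nabla_xg_j(\bar p,\bar x).
\]
The hypotheses are listed in Table~\ref{tab:hyp}. MFCQ and LICQ denote the
Mangasarian--Fromovitz and linear independence constraint qualifications in $x$.

\begin{table}[ht]
\centering\small
\caption{Hypotheses.}\label{tab:hyp}
\begin{tabular}{@{}lp{0.85\linewidth}@{}}
\toprule
$(H_1)$ & $f$ has locally bounded level sets.\\
$(H_2)$ & $\bar y$ is uniformly Henig efficient.\\
$(H_3)$ & MFCQ holds at $(\bar p,w)$ for every $w\in\Delta_0$.\\
$(H_4)$ & $T(\cF(\bar p),\bar y)\subset
 G_w:=\nabla_xf(\bar p,w)\,T(H(\bar p),w)+C$ for every $w\in\Delta_0$.\\
$(H_5)$ & LICQ holds at $(\bar p,\bar x)$, or all $g_j$ are affine in $x$ and
 independent of $p$.\\
\bottomrule
\end{tabular}
\end{table}

We recall Robinson's theorem \cite{Rob}, \cite[Thm.~2.87 and Cor.~2.91]{BS}. If
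MFCQ holds at $(\bar p,w)$, then $T(H(\bar p),w)$ is the polyhedral cone defined by
the linearized active constraints. Moreover, for some $\alpha>0$ and all $(p,x)$
near $(\bar p,w)$,
\begin{equation}\label{eq:rob}
 \dist(x,H(p))\le\alpha\max\{0,\ g_j(p,x)\ (j\in J),\ |g_j(p,x)|\ (j\in J_0)\}.
\end{equation}
We also use repeatedly that a $C^1$ map $h$ satisfies
\[
 h(p,x')-h(p,x)=\nabla_xh(\bar p,w)(x'-x)+o(\|x'-x\|)
 \quad\text{as }(p,x,x')\to(\bar p,w,w).
\]

Hypothesis $(H_4)$ says that each point of the fiber generates the whole tangent
cone of the feasible image, modulo $C$. Both $(H_2)$ and $(H_4)$ are automatic when
$n=1$. The recession condition in (b) below is hypothesis $(A_5)$ of \cite{BC}.

\begin{proposition}[Sufficient conditions for $(H_4)$]\label{prop:H4}
Assume $(H_1)$--$(H_3)$. Then $(H_4)$ holds in each of the following cases.
\begin{enumerate}[label={\rm(\alph*)},nosep]
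\item $H(\bar p)$ is convex and $f(\bar p,\cdot)$ is $C$-convex.
\item $\{d\in T(H(\bar p),w):\nabla_xf(\bar p,w)d\in-C\}=\{0\}$ for all
$w\in\Delta_0$, and $G_w$ does not depend on $w\in\Delta_0$. The last requirement
is void when $\Delta_0=\{\bar x\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The gradient inequality gives $\cF(\bar p)-\bar y\subset G_w$. The polyhedral
cone $\nabla_xf(\bar p,w)T(H(\bar p),w)$ lies in $T(\cF(\bar p),\bar y)$, which
meets $-C$ only at $0$ by \eqref{eq:henig}. Hence $G_w$ is closed, and $(H_4)$
follows.

(b) Let $x_k\in H(\bar p)$, $t_k\downarrow0$, and
$(f(\bar p,x_k)-\bar y)/t_k\to y$. By $(H_1)$ we may assume $x_k\to w\in\Delta_0$.
If $(x_k-w)/t_k$ were unbounded, normalization would give a unit vector in
$T(H(\bar p),w)\cap\ker\nabla_xf(\bar p,w)$. So it is bounded, and $y\in G_w$.
\end{proof}

\subsection{Efficient index sets}

For $I\subset\bar I$, put
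\[
 Q_I=\{d:\ip{a_j}d\le0\ (j\in I),\ \ip{a_j}d=0\ (j\in J_0)\},\qquad Q=Q_{\bar I}.
\]
Under $(H_3)$ we have $Q=T(H(\bar p),\bar x)$. Define
\begin{equation}\label{eq:E}
 \cE=\{I\subset\bar I:MQ_I\cap(-C)=\{0\}\},\qquad
 E=\{v\in Q:Mv\in\Min_CMQ\}.
\end{equation}
The family $\cE$ is closed under taking supersets in $\bar I$. For $v\in Q$, let
$I(v)=\{j\in\bar I:\ip{a_j}v=0\}$. The cone generated by $Q-v$ is $Q_{I(v)}$, so
\begin{equation}\label{eq:EE}
 v\in E\iff I(v)\in\cE .
\end{equation}
In particular, $E$ is a union of faces of $Q$.

\begin{lemma}[Linearized efficiency]\label{lem:lin}
Assume $(H_1)$--$(H_3)$.
\begin{enumerate}[label={\rm(\alph*)},nosep]
\item $I(p,z)\in\cE$ for all $(p,z)\in\gph S$ near $(\bar p,\bar x)$. In
particular, $\bar I\in\cE$, and we may fix $\bar\lambda$ satisfying \eqref{eq:sep}
with $G=MQ$.
\item There is $\beta>0$ such that every $v\in Q$ admits $e\in E$ with
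\[
 c:=M(v-e)\in C,\qquad \|v-e\|\le\beta\|c\|,\qquad \|c\|\le\ip{\bar\lambda}{Mv}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $(p_k,z_k)\to(\bar p,\bar x)$ in $\gph S$ with $I(p_k,z_k)=I$ constant.
It suffices to prove $I\in\cE$. Let $d\in Q_I$ and $Md=-c\in-C$. Choose
$\tau_k\downarrow0$ so small that the inequalities outside $I$ hold at
$(p_k,z_k+\tau_kd)$. The other constraints are violated there by $o(\tau_k)$. By
\eqref{eq:rob}, there is $x_k=z_k+\tau_kd+o(\tau_k)\in H(p_k)$. Then
$f(p_k,x_k)=f(p_k,z_k)-\tau_kc+o(\tau_k)$, and \eqref{eq:henig} at $(p_k,z_k)$
gives $c=0$.

(b) If $c\in C$ and $Mv-c\in MQ$, then
$\|c\|\le\ip{\bar\lambda}c\le\ip{\bar\lambda}{Mv}$. Thus $MQ\cap(Mv-C)$ is compact.
A minimizer $y$ of $\bar\lambda$ on this set belongs to $\Min_CMQ$. By Hoffman's
theorem \cite{Hof}, the distance to the solution set of a consistent linear system
is at most a constant times the residual, and the constant does not depend on the
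right-hand side. Apply this at $v$ to the system $e\in Q$, $Me=y$.
\end{proof}

\subsection{Translation and localization}

The next lemma is the only place where $(H_4)$ is used.

\begin{lemma}[Translation of dominating decisions]\label{lem:trans}
Assume $(H_1)$--$(H_4)$, and let $t_k>0$ tend to $0$.
\begin{enumerate}[label={\rm(\alph*)},nosep]
\item If $x_k\in H(\bar p)$ and $(x_k-\bar x)/t_k\to v\in E$, then
$\gamma(\bar p,x_k)=o(t_k)$.
\item If $(p_k,x_k)\to(\bar p,\bar x)$ in $\gph H$, $z_k\in S(p_k)$, and
$(z_k-x_k)/t_k\to v\in Q$, then $\gamma(p_k,x_k)=o(t_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), put $p_k=\bar p$. In both cases choose $w_k\in L(p_k,x_k)$ so that
$c_k=f(p_k,x_k)-f(p_k,w_k)\in C$ has norm $\gamma(p_k,x_k)$.

(a) Inequality \eqref{eq:henig} at $(\bar p,\bar x)$ gives
$\eta\|c_k\|\le\|f(\bar p,x_k)-\bar y\|=O(t_k)$. Let $c\in C$ be a cluster point of
$c_k/t_k$. Then $Mv-c\in T(\cF(\bar p),\bar y)\subset MQ+C$. Since $v\in E$ and $C$
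is pointed, $c=0$.

(b) It suffices to argue along subsequences, so assume $w_k\to w\in\Delta_0$.
Since $Mv\in T(\cF(\bar p),\bar y)$, hypothesis $(H_4)$ gives
\[
 Mv=\nabla_xf(\bar p,w)v'+c',\qquad v'\in T(H(\bar p),w),\quad c'\in C.
\]
The point $w_k+t_kv'$ violates the constraints of $H(p_k)$ by $o(t_k)$. By
\eqref{eq:rob} at $(\bar p,w)$, there is $w_k'=w_k+t_kv'+o(t_k)\in H(p_k)$. Its
value is
\begin{align*}
 f(p_k,w_k')&=f(p_k,x_k)-c_k+t_k(Mv-c')+o(t_k)\\
 &=f(p_k,z_k)-(c_k+t_kc')+o(t_k).
\end{align*}
As $z_k$ is efficient and tends to $\bar x$, \eqref{eq:henig} gives
$c_k+t_kc'=o(t_k)$. Therefore $\|c_k\|\le\ip{\bar\lambda}{c_k+t_kc'}=o(t_k)$.
\end{proof}

The same neighborhood $W$ occurs on both sides of (VDB). The following lemma
constructs it.

\begin{lemma}[Localization]\label{lem:loc}
Assume $(H_1)$--$(H_3)$. Suppose there is $\kappa>0$ such that, near the base point,
each $(p,x)$ admits $z\in S(p)$ with
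\begin{equation}\label{eq:desc}
 \|x-z\|\le\kappa\min\{\rho(p,x),\ \ip{\bar\lambda}{M(x-z)}\}.
\end{equation}
Then {\rm(VDB)} holds.
\end{lemma}

\begin{proof}
Let $\omega(x)=\|x-\bar x\|+\kappa\ip{\bar\lambda}{M(x-\bar x)}$. By
\eqref{eq:desc}, $\omega(z)\le\omega(x)$. Since $\bar\lambda$ is nonnegative on $MQ$,
there is $R>0$ such that $\omega(x)>0$ for $x\in H(\bar p)$ with
$0<\|x-\bar x\|\le R$. Set $W_r=\{x\in B(\bar x,R):\omega(x)<r\}$. Closedness of
$\gph H$ shows that the points of $H(p)\cap W_r$ tend uniformly to $\bar x$ as
$p\to\bar p$ and $r\downarrow0$. Since $\rho\to0$, so do the corresponding points
$z$. For $r$ and $V$ small, they lie in $B(\bar x,R)$ and hence in $W_r$. Thus
(VDB) holds with $W=W_r$.
\end{proof}

\section{Rigidity of the efficient solution map}\label{sec:main}

\subsection{Characterization of (VDB)}

\begin{theorem}[Rigidity]\label{thm:main}
Under $(H_1)$--$(H_5)$, the following are equivalent.
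\begin{enumerate}[label={\rm(\roman*)},nosep]
\item {\rm(VDB)} holds at $(\bar p,\bar x)$.
\item There are neighborhoods $V$ of $\bar p$ and $W$ of $\bar x$ such that
\begin{equation}\label{eq:rigid}
 S(p)\cap W=\{x\in H(p)\cap W:I(p,x)\in\cE\}\qquad(p\in V).
\end{equation}
\end{enumerate}
The implication {\rm(ii)}$\Rightarrow${\rm(i)} does not require $(H_4)$.
\end{theorem}

\begin{proof}
\emph{Straightening the constraints.}
There is a $C^1$ map $\chi$, defined near $(\bar p,0)$, such that
\begin{equation}\label{eq:chart}
 \chi(\bar p,0)=\bar x,\qquad \nabla_v\chi(\bar p,0)=\mathrm{Id},\qquad
 g_j(p,\chi(p,v))=\ip{a_j}v\quad(j\in\bar I\cup J_0).
\end{equation}
In the affine case take $\chi(p,v)=\bar x+v$. Under LICQ, let
$\hat g=(g_j)_{j\in\bar I\cup J_0}$, let $A=\nabla_x\hat g(\bar p,\bar x)$, and let
$A^+$ be a right inverse of $A$. The map
\[
 \Theta(p,x)=x-\bar x+A^+\bigl(\hat g(p,x)-A(x-\bar x)\bigr)
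\]
satisfies $A\Theta=\hat g$ and $\nabla_x\Theta(\bar p,\bar x)=\mathrm{Id}$. Take
for $\chi(p,\cdot)$ its local inverse in $x$.

Locally, $\chi(p,v)\in H(p)$ if and only if $v\in Q$, and then
$I(p,\chi(p,v))=I(v)$. Put
\[
 \tilde S(p)=\{v:\chi(p,v)\in S(p)\},\qquad
 \tilde\gamma(p,v)=\gamma(p,\chi(p,v)).
\]
By \eqref{eq:EE}, assertion (ii) says that $\tilde S(p)$ and $E$ agree on a fixed
neighborhood of $0$ for all $p$ near $\bar p$. The inclusion
$\tilde S(p)\subset E$ holds locally by Lemma~\ref{lem:lin}(a).

\smallskip
\emph{{\rm(ii)}$\Rightarrow${\rm(i)}.}
Let $x=\chi(p,v)$ with $v\in Q$, and take $e$ and $c$ from
Lemma~\ref{lem:lin}(b). As $v\to0$, both $c$ and $e$ tend to $0$. Hence
$z=\chi(p,e)\in S(p)$ near the base point. Since $\|v-e\|\le\beta\|c\|$,
\[
 \|x-z\|\le2\beta\|c\|,\qquad M(x-z)=c+o(\|c\|),\qquad f(p,x)-f(p,z)=c+o(\|c\|).
\]
The second relation gives $\ip{\bar\lambda}{M(x-z)}\ge\|c\|/2$. The third, with
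\eqref{eq:henig}, gives $\rho(p,x)\ge\eta\|c\|/2$. So \eqref{eq:desc} holds with
$\kappa=4\beta/\eta$, and Lemma~\ref{lem:loc} applies.

\smallskip
\emph{{\rm(i)}$\Rightarrow${\rm(ii)}.}
After enlarging $\kappa$, \eqref{eq:weak} gives
\begin{equation}\label{eq:chartVDB}
 \dist(u,\tilde S(p))\le\kappa\tilde\gamma(p,u)
 \qquad(u\in Q,\ (p,u)\text{ near }(\bar p,0)).
\end{equation}
Let $F$ be maximal among the faces of $Q$ contained in $E$. There are finitely many
such faces, so it suffices to prove that $u\in\tilde S(p)$ whenever $u\in F$ and
$(p,u)$ is near $(\bar p,0)$. Fix $v\in\ri F$. Then
$F=\{d\in Q:\ip{a_j}d=0,\ j\in I(v)\}$. Choose $\delta\in(0,1)$ such that
\begin{equation}\label{eq:delta}
 \tfrac12\ip{a_j}v+\delta\|a_j\|<0\qquad(j\in\bar I\setminus I(v)).
\end{equation}

\emph{Step 1: nearby points of $E$ stay on the face.} We claim that
\begin{equation}\label{eq:trap}
 E\cap B(u+tv,\delta t)\subset u+\tfrac t2v+F\qquad(u\in F,\ t>0).
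\end{equation}
Let $e=u+tv+td\in E$ with $\|d\|<\delta$. By \eqref{eq:delta},
$I(e)\subset I(v)$. The smallest face of $Q$ containing $e$ therefore contains $F$.
It lies in $E$ by \eqref{eq:EE}, so it equals $F$. Hence $\ip{a_j}d=0$ for
$j\in I(v)\cup J_0$. With \eqref{eq:delta}, this gives $v/2+d\in F$ and proves
\eqref{eq:trap}.

\emph{Step 2: a uniform translation estimate.}
Fix $\varepsilon>0$ with $\kappa\varepsilon(\|v\|+1)<\delta/2$. For $(p,u,h)$ near
$(\bar p,0,0)$,
\begin{equation}\label{eq:back}
 u,h\in Q,\quad u+h\in\tilde S(p)\quad\Longrightarrow\quad
 \tilde\gamma(p,u)\le\varepsilon\|h\|.
\end{equation}
Otherwise, take counterexamples $(p_k,u_k,h_k)\to(\bar p,0,0)$. Then $h_k\ne0$, and
we may assume that $h_k/\|h_k\|$ converges in $Q$. This contradicts
Lemma~\ref{lem:trans}(b) with $x_k=\chi(p_k,u_k)$, $z_k=\chi(p_k,u_k+h_k)$, and
$t_k=\|h_k\|$.

Choose $r>0$ so that \eqref{eq:chartVDB}, \eqref{eq:back}, the inclusion
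$\tilde S(p)\subset E$, and Lemma~\ref{lem:gap} apply whenever $\|p-\bar p\|<r$ and
the chart vectors involved have norm less than $r$.

\emph{Step 3: a first efficient point.}
By Lemma~\ref{lem:trans}(a), $\tilde\gamma(\bar p,tv)=o(t)$. Fix $t_0>0$ with
$t_0(\|v\|+1)<r/2$ and $\kappa\tilde\gamma(\bar p,t_0v)<\delta t_0$. By upper
semicontinuity, there is $r'\in(0,r/2)$ such that
$\kappa\tilde\gamma(p,u+t_0v)<\delta t_0$ whenever $\|p-\bar p\|<r'$ and
$u\in F\cap B(0,r')$. Fix such $p$ and $u$. By \eqref{eq:chartVDB}, the statement
\begin{equation}\label{eq:Pt}
 \tilde S(p)\cap B(u+tv,\delta t)\ne\emptyset
\end{equation}
holds for $t=t_0$.

\emph{Step 4: dyadic iteration.}
Suppose \eqref{eq:Pt} holds for some $t\le t_0$, and let $e$ lie in the
intersection. Then $e\in E$. By \eqref{eq:trap}, $h=e-(u+\frac t2v)$ belongs to $F$,
and $\|h\|\le t(\|v\|+1)$. Now \eqref{eq:back} and \eqref{eq:chartVDB} give
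\[
 \dist\bigl(u+\tfrac t2v,\tilde S(p)\bigr)\le\kappa\varepsilon t(\|v\|+1)<\delta t/2.
\]
So \eqref{eq:Pt} holds for $t/2$, and by induction for every $t=2^{-k}t_0$. Thus $u$
is a limit of points of $\tilde S(p)$. Lemma~\ref{lem:gap}(c) gives
$u\in\tilde S(p)$.
\end{proof}

\begin{remark}[Only the constraints move the efficient set]\label{rem:frozen}
Under the equivalent conditions of Theorem~\ref{thm:main}, $S(p)$ is locally
$\chi(p,E)$. The map $\chi$ depends only on the constraints, and $E$ depends on $f$
only through $M$. If the constraints do not depend on $p$, then $S(p)\cap W$ is
constant. If they are $C^k$, every nearby point of $\gph S$ lies on a $C^k$ selection
$p\mapsto\chi(p,e)$, even when $f$ is only $C^1$.
\end{remark}

\subsection{Second-order semi-derivability of $S$}

For $(p,u)\in P\times X$, set $g_j'=\nabla g_j(\bar p,\bar x)(p,u)$. Let $g_j''$ be
the coefficient in the expansion
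\begin{equation}\label{eq:g2}
 g_j(\bar p+tp,\bar x+tu)=tg_j'+t^2g_j''+o(t^2)\qquad
 (t\downarrow0,\ j\in\bar I\cup J_0),
\end{equation}
when it exists. In the notation of \cite{BC}, $g_j''=d^2g_j(\bar p,\bar x)(p,u)$.

\begin{corollary}[A formula without the marginal map]\label{cor:D2S}
Assume $(H_1)$--$(H_5)$, {\rm(VDB)}, and \eqref{eq:g2}. Then $S$ is second-order
semi-derivable at $(\bar p,\bar x)$ in direction $(p,u)$, and
\begin{equation}\label{eq:D2S}
 D^2S(\bar p,\bar x,u)(p)=\{w\in D^2H(\bar p,\bar x,u)(p):I_2(w)\in\cE\},
\end{equation}
where $I_2(w)=\{j\in\bar I:g_j'=0,\ \ip{a_j}w+g_j''=0\}$.
\end{corollary}

\begin{proof}
For $j\in\bar I\cup J_0$, as $t\downarrow0$ and $w'\to w$,
\begin{equation}\label{eq:g2w}
 g_j(\bar p+tp,\bar x+tu+t^2w')=tg_j'+t^2(\ip{a_j}w+g_j'')+o(t^2).
\end{equation}
A sequence realizing $w\in D^2S(\bar p,\bar x,u)(p)$ has a subsequence with constant
active set $I\in\cE$. By \eqref{eq:g2w}, $I\subset I_2(w)$, so $I_2(w)\in\cE$.

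Conversely, let $w$ belong to the right-hand side. Turn the inequalities indexed by
$I_2(w)$ into equalities. By \eqref{eq:g2w}, the point $\bar x+tu+t^2w$ violates the
resulting system at $\bar p+tp$ by $o(t^2)$. This system satisfies \eqref{eq:rob},
by LICQ or by Hoffman's theorem. It therefore has a solution
$\bar x+tu+t^2w+o(t^2)$ for all small $t>0$. By \eqref{eq:rigid}, that solution is
efficient. Thus $w$ belongs to the inner limit.
\end{proof}

Compared with \cite[Thm.~5.1]{BC}, this requires no second-order expansion of $f$,
no second-order recession condition $(A_6)$, and no computation of $D^2\Phi$. For
convex problems it does not require $(A_5)$ either.

\subsection{The role of the hypotheses}\label{subsec:examples}

In the examples, $C=\R^2_+$, $\bar p=0$, and $\bar x=0$. The first shows that, for
an arbitrary parametrization, the derivatives of the data at the base point cannot
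decide (VDB). The others show that (i)$\Rightarrow$(ii) fails if any one of
$(H_2)$, $(H_4)$, and $(H_5)$ is omitted.

\begin{example}[Flat perturbations]
Let $H=[0,1]^2$ and $f(x)=(x_1+x_2,\,-x_1-x_2+\phi(x_1-x_2))$, where $\phi\ge0$ is
smooth and convex and $\phi(0)=0$. Every efficient value minimizes $y_1+y_2$.
Hypotheses $(H_1)$--$(H_5)$ hold, and $E=\R^2_+$. If $\phi=0$, then $S=H$ and (VDB)
holds. If $\phi>0$ away from $0$, then $S$ is the diagonal and (VDB) fails. This
includes functions $\phi$ whose derivatives at $0$ all vanish.
\end{example}

\begin{example}[Without uniform Henig efficiency]\label{ex:improper}
Let $H=[-1,1]$ and $f(p,x)=((x-p)^2,-x)$. Then $S(p)=[p,1]$ for small $p$. The second
objective gives $\rho(p,x)\ge\dist(x,S(p))$, so (VDB) holds. The efficient set moves
although $H$ is fixed. Only $(H_2)$ fails.
\end{example}

\begin{example}[Crossing branches]\label{ex:cross}
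Let $H=\{x:-1\le x_1\le1,\ x_2(x_2-1)=0\}$ and
\[
 f(p,x)=\bigl(x_1,\,-x_1-x_2(x_1-p)\bigr).
\]
The frontier is the graph of $y_1\mapsto\min\{-y_1,p-2y_1\}$ over $[-1,1]$. Its
slopes are $-1$ and $-2$, which gives $(H_2)$. Near $0$ we have
$S(p)=\{(x_1,0):x_1\le p\}$. Since $2y_1+y_2\le p$ on $\Phi(p)$, we get
$\rho(p,(x_1,0))\ge(x_1-p)/\sqrt5$. Thus (VDB) holds and \eqref{eq:rigid} does not.
Only $(H_4)$ fails.
\end{example}

\begin{example}[Degenerate constraints]\label{ex:deg}
Let $f(p,x)=(x_1+px_3,\,x_2-px_3)$ and
\[
 H(p)=\{x\in[-1,1]^3:x_1+x_2\ge0,\ x_1-x_2\ge0,\ 2x_1+x_2\ge p^2\}.
\]
Every efficient value minimizes $y_1+y_2$ or $2y_1+y_2$, and $(H_1)$--$(H_4)$ hold.
The set $\cF(p)$ contains $(s,-s)$ for $p^2-|p|\le s\le1$. Near the base point we may
take $s=f_1(p,x)\ge-|p|/2$, which gives $\gamma(p,x)\ge x_1+x_2$. Hence $S(p)$ is
locally the facet $x_1+x_2=0$.

With $s'=\max\{x_1,p^2\}$, the efficient point $(s',-s',x_3)$ is within
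$\sqrt5(x_1+x_2)$ of $x$. So (VDB) holds on a small cube $W$. However, for $p\ne0$ the
relative interior of the facet $2x_1+x_2=p^2$ is inefficient near $0$, although its
index set belongs to $\cE$.
\end{example}

\section{Degenerate constraints}\label{sec:deg}

\subsection{A rank criterion under canonical perturbations}

Call the parametrization \emph{canonical} if $p=(q,\xi,b)$ with $\xi\in X$ and
$b\in\R^J$, if $\bar p=(\bar q,0,0)$, and if
\[
 f(p,x)=f^0(q,x)+\ip\xi{x-\bar x}c^0,\qquad g_j(p,x)=g_j^0(q,x)-b_j\quad(j\in J).
\]
Here $c^0\in C\setminus\{0\}$ is fixed, and the equality constraints depend only on
$(q,x)$. For the Pareto cone it is enough to tilt one objective.

\begin{theorem}[Rank criterion]\label{thm:rank}
For a canonical parametrization satisfying $(H_1)$--$(H_4)$, the following are
equivalent.
\begin{enumerate}[label={\rm(\roman*)},nosep]
\item {\rm(VDB)} holds at $(\bar p,\bar x)$.
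\item $\Delta_0=\{\bar x\}$, and for every $I\in\cE$ the rows of $M$ together with
the vectors $a_j$, $j\in I\cup J_0$, span $X$.
\item There are $\kappa>0$ and a neighborhood $U$ of $\bar y$ such that, near the base
point,
\[
 \|x-z\|\le\kappa\|f(p,x)-f(p,z)\|\qquad
 \text{for all }z\in S(p)\text{ with }f(p,z)\in U.
\]
\end{enumerate}
If LICQ holds at $(\bar p,\bar x)$, the parameter $b$ may be omitted.
\end{theorem}

\begin{proof}
We first show that the spanning condition in (ii) is equivalent to
\begin{equation}\label{eq:ker}
 Q_I\cap\ker M=\{0\}\qquad(I\in\cE).
\end{equation}
Clearly \eqref{eq:ker} implies it. For the converse, it suffices to treat a minimal
$I\in\cE$. Take $\lambda$ from \eqref{eq:sep} with $G=MQ_I$. By Farkas' lemma,
$M^\top\lambda+\sum_{j\in I\cup J_0}\mu_ja_j=0$ with $\mu_j\ge0$ on $I$. This identity
shows that $\{j\in I:\mu_j>0\}\in\cE$, so $\mu_j>0$ for all $j\in I$. Any
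$d\in Q_I\cap\ker M$ is then orthogonal to every $a_j$, $j\in I\cup J_0$. Hence $d=0$.

\smallskip
\emph{{\rm(i)}$\Rightarrow${\rm(ii)}. Step 1: $\bar x$ stays efficient under tilts.}
Suppose $\bar x\notin S(p_k)$ for some $p_k=(\bar q,\xi_k,0)\to\bar p$. Let $z_k$ be a
point of $S(p_k)$ nearest to $\bar x$, and let $t_k=\|z_k-\bar x\|$. By
\eqref{eq:weak}, $0<t_k\le\kappa\gamma(p_k,\bar x)\to0$. Since $z_k\in H(\bar p)$, a
subsequence of $(z_k-\bar x)/t_k$ converges in $Q$. Along it,
Lemma~\ref{lem:trans}(b) gives $\gamma(p_k,\bar x)=o(t_k)$, a contradiction. So
$\bar x\in S(\bar q,\xi,0)$ for all small $\xi$.

A point $w\in\Delta_0\setminus\{\bar x\}$ would dominate $\bar x$ for
$\xi=-s(w-\bar x)$, $s>0$. Hence $\Delta_0=\{\bar x\}$. Next, let $d\in Q$ satisfy
$Md\in-C$, and take $\xi=-sd$ with $s>0$ small. There are feasible points
$\bar x+td+o(t)$, and their values are $\bar y-t(s\|d\|^2c^0-Md)+o(t)$. By
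\eqref{eq:henig} and pointedness, $d=0$. Thus
\begin{equation}\label{eq:A5}
 \{d\in Q:Md\in-C\}=\{0\}.
\end{equation}

\emph{Step 2: relaxing the constraints outside $I$.}
Suppose that $I\in\cE$ and that $d\in Q_I\cap\ker M$ is a unit vector. Let $b^I$ equal
$0$ on $I$ and $1$ on $J\setminus I$, and put $p_{s,t}=(\bar q,-sd,tb^I)$. We claim that
\begin{equation}\label{eq:relax}
 \gamma(p_{s,t},\bar x)=o(t)\qquad\text{as }s,t\downarrow0.
\end{equation}
Take $s_k,t_k\downarrow0$, and let $w_k\in L(p_{s_k,t_k},\bar x)$ attain the gap, with
value $\bar y-c_k$. Then $w_k\to\bar x$ and
\[
 -c_k=M(w_k-\bar x)+o(\|w_k-\bar x\|).
\]
If $\|w_k-\bar x\|/t_k\to\infty$ along a subsequence, normalization gives a unit vector
$d'\in Q$ with $Md'\in-C$, contrary to \eqref{eq:A5}. So $(w_k-\bar x)/t_k$ is bounded.
Each cluster point $d'$ satisfies $d'\in Q_I$ and $Md'\in-C$. Since $I\in\cE$, we get
$Md'=0$. This proves \eqref{eq:relax}.

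\emph{Step 3: a descent direction at an efficient point.}
For small $s>0$, choose $t\in(0,s)$ so that, on $B(\bar x,t)$, the $x$-derivatives of
$f(\bar p,\cdot)$ and of all $g_j(\bar p,\cdot)$ differ from their values at $\bar x$ by
at most $s^2$. Put $p=p_{s,t}$. By \eqref{eq:weak} and \eqref{eq:relax}, there is
$z\in S(p)$ with $\|z-\bar x\|=o(t)$. For small $s$, therefore,
\begin{equation}\label{eq:z}
 z\in S(p)\cap B(\bar x,t),\qquad I(p,z)\subset I.
\end{equation}
For sufficiently small $\tau>0$, the point $z+\tau d$ violates the constraints by at
most $s^2\tau$. By \eqref{eq:rob}, some $x'\in H(p)$ satisfies
$\|x'-z-\tau d\|\le\alpha s^2\tau$. Since $Md=0$,
\[
 f(p,x')=f(p,z)-s\tau c^0+O(s^2\tau),
\]
with a constant independent of $s$ and $\tau$. Now \eqref{eq:henig} gives
$\eta s\|c^0\|=O(s^2)$, which is impossible. Hence \eqref{eq:ker} holds.

Under LICQ, Step~2 is unnecessary. Take $p=(\bar q,-sd,0)$. The set $H(p)=H(\bar p)$
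contains points arbitrarily near $\bar x$ with active set exactly $I$. By
Theorem~\ref{thm:main}, they satisfy \eqref{eq:z}.

\smallskip
\emph{{\rm(ii)}$\Rightarrow${\rm(iii)}.}
Otherwise there are $(p_k,x_k)\to(\bar p,\bar x)$ in $\gph H$ and $z_k\in S(p_k)$ with
$f(p_k,z_k)\to\bar y$ and
\[
 \|f(p_k,x_k)-f(p_k,z_k)\|<\|x_k-z_k\|/k.
\]
By $(H_1)$ and $\Delta_0=\{\bar x\}$, we have $z_k\to\bar x$. By
Lemma~\ref{lem:lin}(a), we may assume $I(p_k,z_k)=I\in\cE$. A cluster point of
$(x_k-z_k)/\|x_k-z_k\|$ lies in $Q_I\cap\ker M$, contrary to \eqref{eq:ker}.

\smallskip
\emph{{\rm(iii)}$\Rightarrow${\rm(i)}.}
Take $z\in L(p,x)\cap S(p)$ and put $c=f(p,x)-f(p,z)$. Then
$\|c\|\le\rho(p,x)/\eta\to0$, and (iii) gives $\|x-z\|\le\kappa\|c\|$. Consequently
$M(x-z)=c+o(\|c\|)$, so $\ip{\bar\lambda}{M(x-z)}\ge\|c\|/2$ near the base point.
Lemma~\ref{lem:loc} applies.
\end{proof}

\begin{remark}[Relation to injectivity]
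If $v,v'\in E$, then $v'-v\in Q_{I(v)}$. So \eqref{eq:ker} makes $M$ injective on $E$.
In the setting of Theorem~\ref{thm:rank}, (VDB) thus implies both a singleton fiber
and an injectivity condition, which are hypotheses of the type used in \cite{LSZ}.
Under $(H_1)$--$(H_4)$, it can dispense with them only for restricted parametrizations.
\end{remark}

\subsection{Convex problems over general sets}\label{subsec:convex}

In Example~\ref{ex:deg}, the efficient set is still locally a union of faces. For
convex problems this needs neither the representation \eqref{eq:H} nor a constraint
qualification. The proof adapts Bony's nearest-point argument for flow invariance
\cite{Bony}.

\begin{theorem}[Facial structure]\label{thm:convex}
Assume $(H_1)$, $(H_2)$, and {\rm(VDB)}. Suppose $H(p)$ and $\cF(p)+C$ are convex for
$p$ near $\bar p$. Then there are a neighborhood $V$ of $\bar p$ and a ball $W$ about
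$\bar x$ such that, for every $p\in V$ and every face $F$ of $H(p)$,
\[
 S(p)\cap W\cap\ri F\ne\emptyset\quad\Longrightarrow\quad F\cap W\subset S(p).
\]
\end{theorem}

\begin{proof}
Let $(p,x)$ be near the base point. Put $\sigma(x)=\dist(x,S(p))$, and let $z$ be a
point of $S(p)$ nearest to $x$.

\emph{A bounded multiplier.}
Let $G$ be the convex cone generated by $\cF(p)+C-f(p,z)$. For $y'\in\cF(p)$, $c\in C$,
$b\in B_C$, and $s>0$, inequality \eqref{eq:henig} gives
\[
 \|s(y'+c-f(p,z))+b\|\ge\eta\|sc+b\|\ge\eta\dist(0,C+B_C)>0.
\]
Take $\lambda$ from \eqref{eq:sep}, and put $\zeta=\nabla_xf(p,z)^\top\lambda$. Then
$\|\zeta\|\le N$ for a constant $N$ independent of $(p,x)$. Since $z$ minimizes
$\ip\lambda{f(p,\cdot)}$ on $H(p)$,
\begin{equation}\label{eq:mult}
 \ip\zeta{x'-z}\ge0,\qquad \gamma(p,x')\le\ip\lambda{f(p,x')-f(p,z)}
 \qquad(x'\in H(p)).
\end{equation}

\emph{A differential inequality.}
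Fix $x'\in H(p)$. Apply \eqref{eq:weak} and \eqref{eq:mult} at $z+\tau(x'-z)$, with
$\tau\downarrow0$. This gives $z_\tau\in S(p)$ with
\[
 \|z_\tau-z-\tau(x'-z)\|\le\kappa\tau\ip\zeta{x'-z}+o(\tau).
\]
As $z$ is nearest to $x$, we have
$\ip{x-z}{z_\tau-z}\le\frac12\|z_\tau-z\|^2=O(\tau^2)$. Dividing by $\tau$ and passing
to the limit gives
\[
 \ip{x-z}{x'-z}\le\kappa\sigma(x)\ip\zeta{x'-z}.
\]
Suppose $x\pm h\in H(p)$, and take $x'=x+h$. By \eqref{eq:mult} at $x-h$,
\[
 \ip\zeta{x+h-z}\le2\ip\zeta{x-z}\le2N\sigma(x).
\]
Hence $\ip{x-z}h\le2\kappa N\sigma(x)^2$. Since $\sigma(x+\tau h)\le\|x+\tau h-z\|$,
\begin{equation}\label{eq:gron}
 \limsup_{\tau\downarrow0}\frac{\sigma(x+\tau h)^2-\sigma(x)^2}{\tau}
 \le4\kappa N\sigma(x)^2.
\end{equation}

\emph{Conclusion.}
Choose $V$ and a ball $W$ on which \eqref{eq:gron} holds. Let
$x_0\in S(p)\cap W\cap\ri F$ and $x_1\in F\cap W$, and put $x_t=x_0+t(x_1-x_0)$. There
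is $\varepsilon>0$ with $x_{-\varepsilon}\in F$. Apply \eqref{eq:gron} at $x_t$ with
$h=\min\{\varepsilon,1-t\}(x_1-x_0)$. The Lipschitz function $\varphi(t)=\sigma(x_t)^2$
satisfies
\[
 \varphi(0)=0,\qquad
 \varphi'(t)\le\frac{4\kappa N}{\min\{\varepsilon,1-t\}}\,\varphi(t)
 \quad\text{for a.e. }t\in[0,1).
\]
Gronwall's lemma and continuity give $\varphi(1)=0$. By Lemma~\ref{lem:gap}(c),
$x_1\in S(p)$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Multi-objective portfolio optimization}

The model of \cite[Sect.~6.1]{BC} has $C=\R^4_+$ and
\begin{gather*}
 f(p,x)=\bigl(-\mu(p)^\top x,\ x^\top\Sigma(p)x,\ -s(p)^\top x,\ \|x-x^0\|^2\bigr),\\
 H(p)=\{x:\mathbf 1^\top x=1,\ \ell\le x\le x^{\max},\ A(p)x\le b(p)\}.
\end{gather*}

\begin{corollary}[(VDB) in the portfolio model]\label{cor:portfolio}
Let the data be $C^1$ and let $\Sigma(\bar p)$ be positive semidefinite. Assume $(H_2)$
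and LICQ at $(\bar p,\bar x)$.
\begin{enumerate}[label={\rm(\alph*)},nosep]
\item {\rm(VDB)} is equivalent to \eqref{eq:rigid}. If it holds and $A,b$ are $C^2$,
then \eqref{eq:D2S} holds in every direction. If it holds and $A,b$ are constant, then
the efficient portfolios near $\bar x$ are the same for all $p$ near $\bar p$.
\item If {\rm(VDB)} holds and $k$ rows of $A(\bar p)\bar x\le b(\bar p)$ are active,
then at most $k+4$ weights of $\bar x$ lie strictly between their bounds.
\item If the parameter includes a free additive perturbation of $\mu$, then {\rm(VDB)}
is equivalent to the spanning condition in Theorem~\ref{thm:rank}{\rm(ii)}.
\end{enumerate}
\end{corollary}

\begin{proof}
At $\bar p$ all objectives are convex and the fourth is strictly convex. Two distinct
portfolios with the same value are therefore dominated by their midpoint. Hence
$f(\bar p,\cdot)$ is injective on $S(\bar p)$, and $\Delta_0=\{\bar x\}$. Boundedness,
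LICQ, and Proposition~\ref{prop:H4}(a) now give $(H_1)$--$(H_5)$. Part (a) follows from
Theorem~\ref{thm:main} and Corollary~\ref{cor:D2S}. Part (c) follows from
Theorem~\ref{thm:rank} with $c^0=(1,0,0,0)$. Indeed, adding to $f$ a $C^1$ function of
$p$ alone affects neither (VDB) nor the hypotheses.

For (b), let $N$ be the number of such weights. Since $\bar I\in\cE$, the set $S(\bar p)$
contains a relatively open piece of an affine space of dimension $N-1-k$. Projection
along $(1,1,1,1)$ is injective on $\Phi(\bar p)$. This piece therefore injects
continuously into $\R^3$, and invariance of domain gives $N-1-k\le3$.
\end{proof}

In the three-asset family of \cite[Ex.~6.5]{BC}, $M$ maps both generators of $Q$ into
$C\setminus\{0\}$. Thus $E=\{0\}$, and \eqref{eq:rigid} says that the efficient portfolio
follows a vertex.

\subsection{The two-branch system}

In \cite[Ex.~6.6]{BC}, $f(p,x)=(x_1,x_1)$ and, for small $p$,
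\[
 H(p)=\{x:p+p^2\le x_1\le2,\ x_2(x_2-1)=0\}.
\]
Both points of the fiber have $G_w=\R^2_+$, so Proposition~\ref{prop:H4}(b) applies. At
either point $\cE=\{\bar I\}$. For the parameter direction $1$ and $u=(1,0)$, formula
\eqref{eq:D2S} keeps the constraint $p+p^2\le x_1$ active to second order. This gives
$D^2S=\{(1,0)\}$, as found in \cite{BC}, without using $\Phi$.

\section{Conclusion}\label{sec:concl}

Under $(H_1)$--$(H_5)$, the bound (VDB) holds exactly when one linear problem determines
which active sets are efficient for all nearby parameters. The sensitivity of $S$ then
reduces to that of the faces of $H$. Under canonical perturbations, (VDB) is decided by
the fiber and finitely many ranks.

We have not characterized (VDB) at improperly efficient points, at fibers where $(H_4)$
fails, or for degenerate constraints with a noncanonical parametrization.
Examples~\ref{ex:improper}--\ref{ex:deg} show that the answer there differs from
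Theorem~A. In particular, the objective can move the efficient set where two branches of
the frontier cross, and a value-level formula such as that of \cite{BC} is needed there.

\begin{thebibliography}{99}\small
\bibitem{BC} N.~X.~D. Bao and T.~H. Cao, \emph{Second-order sensitivity of efficient
solution maps in parametric vector optimization with set constraints},
arXiv:2606.28965, version dated September 9, 2026.
\bibitem{Bed} E.~M. Bednarczuk, \emph{On weak sharp minima in vector optimization with
applications to parametric problems}, Control Cybernet., 36 (2007), pp.~563--570.
\bibitem{BS} J.~F. Bonnans and A. Shapiro, \emph{Perturbation Analysis of Optimization
Problems}, Springer, New York, 2000.
\bibitem{Bony} J.-M. Bony, \emph{Principe du maximum, in\'egalit\'e de Harnack et
unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es},
Ann. Inst. Fourier, 19 (1969), pp.~277--304.
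\bibitem{BF} J.~V. Burke and M.~C. Ferris, \emph{Weak sharp minima in mathematical
programming}, SIAM J. Control Optim., 31 (1993), pp.~1340--1359.
\bibitem{DY} S. Deng and X.~Q. Yang, \emph{Weak sharp minima in multicriteria linear
programming}, SIAM J. Optim., 15 (2004), pp.~456--460.
\bibitem{FM} M.~C. Ferris and O.~L. Mangasarian, \emph{Minimum principle sufficiency},
Math. Program., 57 (1992), pp.~1--14.
\bibitem{Han} Y. Han, \emph{Directional derivatives and error bounds of merit functions
in vector optimization}, arXiv:2607.18781, 2026.
\bibitem{Hof} A.~J. Hoffman, \emph{On approximate solutions of systems of linear
inequalities}, J. Res. Nat. Bur. Standards, 49 (1952), pp.~263--265.
\bibitem{LSZ} D.~T. Luc, M. Soleimani-Damaneh, and M. Zamani,
\emph{Semi-differentiability of the marginal mapping in vector optimization},
SIAM J. Optim., 28 (2018), pp.~1255--1281.
\bibitem{MZ} P. Marcotte and D. Zhu, \emph{Weak sharp solutions of variational
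inequalities}, SIAM J. Optim., 9 (1998), pp.~179--189.
\bibitem{Rob} S.~M. Robinson, \emph{Stability theory for systems of inequalities,
Part II: Differentiable nonlinear systems}, SIAM J. Numer. Anal., 13 (1976),
pp.~497--513.
\bibitem{SW} M. Studniarski and D.~E. Ward, \emph{Weak sharp minima: Characterizations
and sufficient conditions}, SIAM J. Control Optim., 38 (1999), pp.~219--236.
\bibitem{ZY} X.~Y. Zheng and X.~Q. Yang, \emph{Weak sharp minima for piecewise linear
multiobjective optimization in normed spaces}, Nonlinear Anal., 68 (2008),
pp.~3771--3779.
\end{thebibliography}

\end{document}
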